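# How Many Solved Instances Are Needed to Learn Feasible Solutions of Similar Linear Programming Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear programming (LP) problem recurs with slightly different data, one can try to learn its solutions by regression. We study how many solved instances this takes if the feasible region is unknown and a prediction counts only when it is exactly feasible. Suppose that the region is fixed and the objective is a Lipschitz function of grid-valued parameters with an arbitrary known distribution. We bound the number of instances from both sides by one quantity, the *similarity dimension* of the distribution. The bounds match up to polynomial factors, a constant change in the accuracy, and a polynomial change in the number of variables. Linear regression on trimmed solutions attains the upper bound, and the lower bound holds for every learner.

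For a large number $p$ of independent uniform binary parameters, $n\ge p^5$ variables, and expected loss $\epsilon\in[\ln n/\sqrt p,1/8]$, the answer is $\exp(\Theta(\log n\log p/\epsilon))$. Predicting integer solutions, or averaging training solutions, requires $\exp(\Omega(p))$ instances. When the data are affine in independent bounded parameters, sums of axis-aligned trees attain a quasi-polynomial bound at fixed accuracy without knowing the distribution. The constraints may then vary too, at the price of a small violation of the varying rows. An explicit LP problem with $O(n)$ constraints forces such models to have $n^{\Omega(\log n)}$ leaves.

**Keywords:** Linear programming, combinatorial optimization, regression, tree ensembles, sample complexity

## 1. Introduction

Many planning systems solve one optimization model again and again. A delivery company, for example, routes the same fleet through the same city every morning, with new travel times. Computation is plentiful before the data arrive and scarce afterwards. It is natural to solve many instances in advance and learn a map from the data to the solution.

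Banerjee and Roy (2015) applied this idea to the LP relaxations of repeated integer linear programming (ILP) problems. They fitted a sum of regression trees to each decision variable. In their experiments this model had a lower cross-validation error than averaging the solutions of nearby instances, but some of its predictions were infeasible. Their work leaves a basic question unanswered: what kind of similarity makes it possible to learn feasible, nearly optimal solutions from few examples?

The obvious answer is that every new instance should be close to a solved one. This generally takes exponentially many examples in the number of varying parameters. We show that it is the right answer only in a restricted sense. Such a cost is unavoidable for learners that output integer points or average old solutions, but convexity lets a regression model extrapolate beyond the solutions it has seen while remaining feasible.

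We introduce the *similarity dimension* of a distribution of instances. Informally, we allow each instance to be exchanged for a random nearby one, and count the linear features that survive the best such exchange. Our results are as follows.

- **A characterization (Theorem 8).** Consider a fixed unknown convex region and a Lipschitz objective with grid-valued parameters from any known distribution. The similarity dimension determines the number of solved instances needed, up to polynomial factors, a factor of ten in the accuracy, and a polynomial change in the number of variables. In this sense, no learner improves on linear regression with suitable features.
- **The exact order of the exponent (Theorem 10).** For uniform binary parameters, with $p$ large, $n\ge p^5$ and $\ln n/\sqrt p\le\epsilon\le1/8$, the number is $\exp(\Theta(\log n\log p/\epsilon))$. Integer prediction and averaging need $e^{p/8}$ instances (Proposition 11).
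- **Tree models (Theorems 13 and 14).** For data that are affine in independent bounded parameters, we learn a sum of trees of quasi-polynomial size at fixed accuracy. With high probability it satisfies the fixed constraints exactly and the varying ones approximately. Quasi-polynomial size is necessary for axis-aligned trees, even on an LP problem with linearly many constraints.

None of the bounds involves a condition number or a nondegeneracy assumption. The lower bounds for arbitrary learners use integer hulls with no short description. This is unavoidable, because Occam's razor learns any known class of problems with $B$-bit descriptions from $O(B/\epsilon)$ instances if time is unlimited.

## 2. Related Work

The relevant literature falls into three categories. We summarize each of them and then identify what is new here.

**Learning for repeated optimization:** The error bounds of Banerjee and Roy (2015) depend on the data and spacing of the training problems, and do not give a sample complexity. Misra et al. (2022) and Bertsimas and Stellato (2021) learn the active sets or integer assignments seen in training. Their guarantees are useful when few of these carry most of the probability. Sakaue and Oki (2024) learn projections of LP problems. Ye and Bennouna (2026) learn an affine subspace that contains the optimizers, with a sample size nearly linear in its dimension. These last two methods still solve a reduced problem over the known constraints at test time.

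**Multiparametric programming and decision rules:** Gal and Nedoma (1972) and Filippi (2004) partition the parameter space into regions with simple solution formulas. The number of regions can be exponential. Bampou and Kuhn (2011) optimize over polynomial decision rules, and Guigues et al. (2020) over sums of functions of a few parameters. All of these methods require the model to be known.

**Low-degree approximation:** Learning by estimating low-degree coefficients is due to Linial et al. (1993), and Blais et al. (2010) treat general product distributions. Our tree model damps a vector-valued function by noise and discards the degrees above $O(\log n)$. This idea comes from the work of Pisier (1980) on normed spaces, where Bourgain (1984) showed that the logarithm is necessary. The similarity dimension is a Kolmogorov width, minimized over couplings. Related approximate dimensions describe the power of linear and kernel methods (Kamath et al., 2020), but they do not ordinarily limit other learners.

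The main new step in this paper is a converse. A large width yields a polytope on which *every* small model fails, because a feasible prediction must retain a measurable correlation with an incompressible random signal. To the best of our knowledge, neither this characterization nor the resulting tight exponent was previously known. Other standard tools are credited where they are used.

## 3. Shrink-LP Algorithm

We first define the learning problem and the similarity dimension. We then describe a general regression model, its tree version, and the complete algorithm. Throughout, $\theta\in[0,1]^p$ is a parameter vector with distribution $\mu$, and

$$d(\theta,s)=\|\theta-s\|_1/p .$$

Unmarked vector norms are Euclidean.

### 3.1 Similar LP Problems

Except in Sections 5.3 and 5.4, we assume that the support $\Omega$ of $\mu$ lies in the grid $\{0,1/q,\ldots,1\}^p$. Sections 3.2–3.4 and Lemma 4 do not use this assumption.

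**Definition 1** *A similar family with $n$ variables consists of a nonempty compact convex set $X\subset\mathbb R^n$, objective vectors $c(\theta)$ satisfying*

$$|(c(\theta)-c(s))^Tx|\le d(\theta,s)\qquad(\theta,s\in\Omega,\ x\in X),\tag{1}$$

*and a minimizer $x^*(\theta)$ of $c(\theta)^Tx$ over $X$ for each $\theta$. The regret of $x$ at $\theta$ is $c(\theta)^T(x-x^*(\theta))$. Its loss is the smaller of $1$ and its regret if $x\in X$, and is $1$ otherwise.*

The set $X$ may be the feasible region of an LP problem or the integer hull of an ILP problem. Condition (1) measures regret in units of the total perturbation, and places no bound on the nominal objective. Optimality of $x^*(s)$ and (1) give

$$c(\theta)^T(x^*(s)-x^*(\theta))\le2d(\theta,s)\le2.\tag{2}$$

A learner knows $\mu$ and receives independent pairs $(\theta_j,x^*(\theta_j))$. It outputs a predictor $f:\Omega\to\mathbb R^n$. Let $N^*(n,\epsilon)$ be the least number of pairs with which some learner has expected loss at most $\epsilon$ on every similar family with $n$ variables. The expectation covers both training and testing.

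A *subkernel* is a nonnegative matrix $K$ on $\Omega\times\Omega$ with row sums at most one. It is a *kernel* if all row sums equal one. We write $(Ky)(\theta)=\sum_sK(\theta,s)y(s)$. The *displacement* of $K$ is

$$E_\theta\Big[\sum_sK(\theta,s)d(\theta,s)+1-\sum_sK(\theta,s)\Big],$$

so missing mass is charged as though it moved a distance of one.

**Definition 2** *The similarity dimension $\mathrm{sd}(\epsilon,\kappa)$ of $\mu$ is the least dimension of a subspace $U\subseteq L^2(\mu)$ with the following property. For some kernel $K$ of displacement at most $\epsilon$, every function $Ky$ with $y:\Omega\to[-1,1]$ is within $L^2(\mu)$ distance $\kappa$ of $U$.*

Sending each instance to the center of its cluster is one possible kernel. Hence the similarity dimension never exceeds the number of clusters needed for average radius $\epsilon$. It can be far smaller.

### 3.2 Regression Formulation

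We do not try to learn $x^*$ itself. Our target is the mean optimal solution of a random nearby instance, which lies in $X$ by convexity.

**Definition 3** *A regression scheme consists of:*

- *a predictor variable $v$, generated from $\theta$, possibly at random;*
- *a joint distribution of $(\theta,v)$ and a partner instance $\theta'$, whose marginal distribution is $\mu$;*
- *a real weight function $H(v,v'')$.*

*Let $(\theta'',v'')$ be an independent copy of $(\theta,v)$. The scheme has size $\Lambda\geq1$ and precision $\kappa$ if $E\,H(v,v'')^2\le\Lambda$ and, for every measurable $y$ with $|y|\le1$,*

$$E\Big(E[y(\theta')\mid\theta,v]-E[H(v,v'')y(\theta'')\mid v]\Big)^2\le\kappa^2.\tag{3}$$

The partner is used only in the analysis. The weights may be negative, which is what permits extrapolation.

### 3.3 Tree Models

For independent parameters there is a scheme that needs no knowledge of $\mu$. Fix positive integers $Q,D$ and a shrinkage parameter $\nu=1-\epsilon$.

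To encode $\theta$, draw $Q-1$ independent reference instances, which need not be solved. Let $v_l\in\{1,\ldots,Q\}$ be the rank of $\theta_l$ among the $Q$ values of parameter $l$. Ties are broken by independent uniform random labels. Define

$$H(v,v'')=\sum_{S\subseteq\{1,\ldots,p\},\ |S|\le D}\nu^{|S|}\prod_{l\in S}\big(Q\,I(v_l=v''_l)-1\big),\tag{4}$$

where $I$ is the indicator function. To generate the partner, independently replace each coordinate of $v$ by a uniform rank with probability $\epsilon$. Then draw $\theta'$ from the conditional distribution of an instance given this modified rank vector.

Every training instance receives fresh references and labels. Those for the test instance are drawn once, during training, and stored. Each test rank is then a monotone step function of one parameter. Consequently, any weighted sum of the terms in (4) with the same $S$ is one axis-aligned tree with at most $Q^{|S|}$ leaves.

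### 3.4 Overall Algorithm

A small regression error can still destroy feasibility. The algorithm therefore finds a simplex of training solutions, trims outliers, and moves its prediction slightly toward the center of the simplex.

> **Input:** A number $\eta\in(0,1)$, and a regression scheme of size $\Lambda$ and precision $\kappa=(\eta/(4n))^2$.
>
> **Output:** A predictor $f$.
>
> 1. Solve $L=\lceil\kappa^{-2}\rceil$ independent instances. Choose affinely independent solutions among them such that all $L$ solutions are affine combinations of the chosen ones, with coefficients in $[-2,2]$.
> 2. Let $\Sigma$ be the simplex of the chosen solutions, $z$ its centroid, and $Z$ the set of all such affine combinations. Define $Y(\theta)=x^*(\theta)$ if $x^*(\theta)\in Z$, and $Y(\theta)=z$ otherwise.
> 3. Solve $N=\lceil\Lambda\kappa^{-2}\rceil$ further independent instances $\theta_j$, and generate their predictor variables $v_j$.
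> 4. For a test instance $\theta$ with predictor variable $v$, return
> $$f(\theta)=z+\frac{1-\eta}{N}\sum_{j=1}^NH(v,v_j)\big(Y(\theta_j)-z\big).$$
>
> **Algorithm 1:** Shrink-LP Learning and Inference

Step 1 asks for a 2-approximate barycentric spanner of the vectors $(1,x^*)$. Such a spanner exists and can be found with polynomially many arithmetic operations (Awerbuch and Kleinberg, 2008). Step 4 is a separate linear regression for each decision variable, with common weights.

## 4. Theoretical Results

The goal of this section is Theorem 8. Its upper bound rests on Lemma 4, which expresses a typical prediction as a mixture of optimal solutions. Its lower bound has two steps. Lemma 6 converts a large similarity dimension into a system of vectors, and Lemma 7 converts these vectors into a hard polytope.

### 4.1 Relations between Predictions and Optimal Solutions

Let $F$ be the conditional expectation of $Y(\theta')$ given $\theta$, $v$ and the first batch of training instances. It is a mixture of optimal solutions, so $F\in X$.

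**Lemma 4** *For any measurable solution map $x^*$, we have $\Pr[x^*(\theta')\notin Z]\le\eta^2$. With probability at least $1-\eta$,*

$$f(\theta)=(1-\eta)F+\eta w\quad\text{for some }w\in\Sigma.\tag{5}$$

**Proof** The first claim is a sample compression argument (Littlestone and Warmuth, 1986). There are at most $(L+1)^{n+1}$ choices of indices for the simplex. Fix one, and condition on the solutions at those indices. If the resulting region misses more than $\eta^2/2$ of the distribution of $x^*$, it contains all the other solutions with probability at most $\exp(-\eta^2(L-n-1)/2)$. Since $L=\lceil256n^4/\eta^4\rceil$,

$$\Pr[x^*(\theta')\notin Z]\le\eta^2/2+(L+1)^{n+1}e^{-\eta^2(L-n-1)/2}\le\eta^2.$$

For the second claim, condition on the first batch and put

$$e=\frac1N\sum_jH(v,v_j)(Y(\theta_j)-z)-(F-z).$$

This vector is parallel to the affine hull of $\Sigma$. Let $e_i$ be the change that it causes in the $i$-th barycentric coordinate. The corresponding change caused by $Y-z$ has absolute value at most $3$. By Definition 3, the squared bias and the variance therefore give

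$$E\,e_i^2\le9(\kappa^2+\Lambda/N)\le18\kappa^2.$$

The identity in (5) holds with $w=z+(1-\eta)e/\eta$. Every barycentric coordinate of $z$ is at least $1/(n+1)$. Hence $w\in\Sigma$ unless some $|e_i|$ exceeds $\eta/(n+1)$. This has probability at most $18\kappa^2(n+1)^3/\eta^2\le\eta$. ■

### 4.2 Relations between Similarity Dimension and Hard Problems

We now describe vectors that are spread over many directions, yet remain correlated under every small displacement.

**Definition 5** *An $(M,\epsilon,\kappa)$-witness is a pair of maps $\alpha,\beta:\Omega\to\mathbb R^k$, for some $k$, such that*

$$E\|\alpha(\theta)\|^2\le1,\qquad\big\|E\,\alpha(\theta)\alpha(\theta)^T\big\|_{\rm op}\le1/M,\qquad\max_s\|\beta(s)\|\le1,\tag{6}$$

*and every subkernel $K$ of displacement at most $\epsilon$ satisfies*

$$E_\theta\sum_sK(\theta,s)\langle\alpha(\theta),\beta(s)\rangle\ge\kappa.\tag{7}$$

**Lemma 6** *If $M=\mathrm{sd}(\epsilon,\kappa)-1\ge1$, then an $(M,\epsilon,\kappa)$-witness exists.*

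**Proof** Fix a subkernel $K$ of displacement at most $\epsilon$. Send its missing mass to a fixed point $s_0$. The resulting kernel $K'$ has displacement at most $\epsilon$, and

$$K'y=Ky+y(s_0)(1-K1).$$

Suppose that a subspace of dimension at most $M-1$ approximated all the functions $Ky$, $|y|\le1$, within $\kappa$. Adjoining $1-K1$ would give $\mathrm{sd}(\epsilon,\kappa)\le M$, a contradiction.

We can thus choose $y_1,\ldots,y_M:\Omega\to[-1,1]$ successively, so that each $Ky_i$ is at distance greater than $\kappa$ from the span of its predecessors. Gram–Schmidt gives orthonormal $\phi_1,\ldots,\phi_M\in L^2(\mu)$ with $E[\phi_i\,Ky_i]>\kappa$. The maps

$$\alpha=M^{-1/2}(\phi_1,\ldots,\phi_M),\qquad\beta=M^{-1/2}(y_1,\ldots,y_M)$$

satisfy (6), and satisfy (7) strictly for this $K$.

The subkernels of displacement at most $\epsilon$ form a compact convex set. Finitely many pairs $(\alpha_j,\beta_j)$ therefore suffice to cover all of them in this way. By the minimax theorem, there are weights $t_j\ge0$ with sum one for which the weighted average of the left sides of (7) is at least $\kappa$ for every such $K$.

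Take $\alpha=\bigoplus_j\sqrt{t_j}\,\alpha_j$ and $\beta=\bigoplus_j\sqrt{t_j}\,\beta_j$. Condition (7) and the first and third conditions in (6) are immediate. For a unit vector $u=\bigoplus_ju_j$,

$$\big(E\langle u,\alpha\rangle^2\big)^{1/2}\le M^{-1/2}\sum_j\sqrt{t_j}\,\|u_j\|\le M^{-1/2},$$

which proves the second condition. ■

The next lemma uses two standard facts about a matrix $G$ with $h$ rows and independent standard Gaussian entries (Johnson and Lindenstrauss, 1984; Boucheron et al., 2013).

- **Random projection.** There is an absolute constant $C$ such that, for any $m$ fixed vectors, $0<\tau<1$ and $h\ge C\tau^{-2}\ln(2m)$, the following holds with probability at least $0.99$. Every pair $u,u'$ of the vectors, including $u=u'$, satisfies $|\langle Gu,Gu'\rangle/h-\langle u,u'\rangle|\le\tau\|u\|\|u'\|$.
- **Concentration.** If $\Psi$ is $\lambda$-Lipschitz in the Frobenius norm, then $\Pr[\Psi(G)\ge E\Psi+t]\le\exp(-t^2/(2\lambda^2))$ for $t>0$.

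**Lemma 7** *There is an absolute constant $C_0$ with the following property. Suppose that an $(M,\epsilon,\kappa)$-witness exists, with $M\ge1$ and $\epsilon,\kappa>0$, and that $n\ge(C_0pq/\kappa)^3$. Then there is a random similar family, whose region is a 0/1 polytope in $\mathbb R^n$, such that for every fixed list of at most $2^M$ predictors,*

$$\Pr[\text{every predictor in the list has expected loss}>\epsilon]\ge0.98.$$

*Consequently, $N^*(n,\epsilon/2)>M/n$.*

**Proof** Conditions (6) and (7) imply $\kappa\le1$. Put $\tau=\kappa/10$ and $h=\lceil C'pq/\tau^2\rceil$, where $C'\ge5$ is a sufficiently large constant. Draw an $h\times k$ Gaussian matrix $G$.

*The family.* For each $s\in\Omega$, construct a binary vector $x^s$ in two parts. The first part consists of the $p(q+1)$ indicators $I(s_l=t)$, where $t$ is a grid value. The variable indexed by $(l,t)$ has cost $|\theta_l-t|/p$.

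For the second part, clip each coordinate of $G\beta(s)$ to $[-2\sqrt h,2\sqrt h]$, round it to a multiple of $\tau$, and record its binary digits after a fixed shift and scaling. These variables have cost zero. The total number of variables is

$$p(q+1)+O(h\log(h/\tau))\le(C_0pq/\kappa)^3,$$

and we pad with zeros to length $n$. Let $X$ be the convex hull of the vectors $x^s$. Since $c(\theta)^Tx^s=d(\theta,s)$, condition (1) holds, and the unique optimum is $x^\theta$, with value zero.

There is an affine map $\psi:\mathbb R^n\to\mathbb R^h$, independent of $G$, that recovers the rounded vector from the digits. Let $\mathcal G$ be the random projection event for all the vectors $\alpha(\theta)$ and $\beta(s)$. There are at most $2(q+1)^p$ of them, so $\Pr[\mathcal G]\ge0.99$. On $\mathcal G$, no clipping occurs, the rounding error has norm at most $\tau\sqrt h$, and $\|G\alpha(\theta)\|\le2\sqrt h\,\|\alpha(\theta)\|$. Hence

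$$\|\psi(x^s)\|\le3\sqrt h,\qquad\frac1h\langle\psi(x^s),G\alpha(\theta)\rangle\ge\langle\alpha(\theta),\beta(s)\rangle-3\tau\|\alpha(\theta)\|.\tag{8}$$

*A good predictor is correlated with $G$.* Fix a predictor $f$. Define $w(\theta)=\psi(f(\theta))$ if this vector has norm at most $3\sqrt h$, and $w(\theta)=0$ otherwise. The function $w$ does not depend on $G$. Put

$$\Psi(G)=\frac1hE_\theta\big|\langle w(\theta),G\alpha(\theta)\rangle\big|.$$

Suppose that $\mathcal G$ holds and that $f$ has expected loss at most $\epsilon$. When $f(\theta)\in X$, write it as a convex combination $\sum_sK(\theta,s)x^s$. Otherwise set $K(\theta,\cdot)=0$. The displacement of $K$ equals the expected loss of $f$. Although $K$ depends on $G$, (7) applies to every subkernel of this displacement. Combining it with (8) gives

$$\Psi(G)\ge\kappa-3\tau=0.7\kappa.$$

*Such correlation is unlikely.* For fixed $\theta$, the inner product in $\Psi$ is a centered Gaussian with standard deviation at most $3\sqrt h\,\|\alpha(\theta)\|$. Thus $E\Psi\le3/\sqrt h\le0.2\kappa$. Moreover, $\Psi$ is a seminorm, and (6) gives

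$$\Psi(G)\le\frac3{\sqrt h}\big(E_\theta\|G\alpha(\theta)\|^2\big)^{1/2}\le\frac{3\|G\|_F}{\sqrt{hM}}.$$

By concentration,

$$\Pr[\Psi(G)\ge0.7\kappa]\le\exp(-\kappa^2hM/72)\le e^{-6M}.$$

Since $2^Me^{-6M}<0.01$, a union bound proves the first assertion.

Finally, consider a learner that uses $N\le M/n$ solved instances. Fix the sampled parameters and its internal randomness. Its output is determined by $N$ binary vectors of length $n$, so it belongs to a fixed list of at most $2^M$ predictors. Its loss, averaged over $G$, is at least $0.98\epsilon$. Averaging over the fixed randomness shows that some family gives it expected loss greater than $\epsilon/2$. ■

The last paragraph also applies to a learner that chooses arbitrary objective vectors adaptively and receives an optimal vertex for each. The first assertion applies even if the learner knows $X$, provided that it must store its predictor in $M$ bits under a fixed decoding rule.

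### 4.3 Performance Bounds

**Theorem 8** *For every distribution $\mu$ on $\{0,1/q,\ldots,1\}^p$, every $n\geq1$, and every $\epsilon\in(0,1/2]$,*

$$\frac{\mathrm{sd}\big(2\epsilon,\;C_0pq\,n^{-1/3}\big)-1}{n}\;\le\;N^*(n,\epsilon)\;\le\;4\Big(\frac{100n}{\epsilon}\Big)^4\,\mathrm{sd}\Big(\frac\epsilon5,\Big(\frac{\epsilon}{100n}\Big)^2\Big).$$

*Algorithm 1 attains the upper bound.*

**Proof** The lower bound follows from Lemmas 6 and 7, and is trivial when the dimension is at most one.

For the upper bound, put $\eta=\epsilon/25$, so that $\kappa=(\epsilon/(100n))^2$. Choose $K$ and $U$ attaining $\Lambda=\mathrm{sd}(\epsilon/5,\kappa)$. Since $K1=1$, we have $\Lambda\ge1$.

Set $v=\theta$. To generate the partner, draw $s$ from $K(\theta,\cdot)$, and then draw $\theta'$ afresh from the conditional distribution of $\theta$ given $s$. The pairs $(\theta,s)$ and $(\theta',s)$ have the same distribution. Thus $\theta'$ has distribution $\mu$, and $E\,d(\theta,\theta')\le2\epsilon/5$.

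If $|y|\le1$, then $E[y(\theta')\mid\theta]=K\bar y$ for a function $\bar y$ with $|\bar y|\le1$. This conditional expectation is therefore within $\kappa$ of $U$. Take an orthonormal basis $\phi_1,\ldots,\phi_\Lambda$ of $U$, and define

$$g_i(t)=E[\phi_i(\theta)\mid\theta'=t],\qquad H(\theta,\theta'')=\sum_i\phi_i(\theta)g_i(\theta'').$$

Then $E[H(\theta,\theta'')y(\theta'')\mid\theta]$ is the orthogonal projection of $E[y(\theta')\mid\theta]$ onto $U$, which proves (3). Also, $E\,H^2=\sum_iE\,g_i^2\le\Lambda$.

By (2) and Lemma 4, the expected regret of $F$ is at most $4\epsilon/5+2\eta^2$. Every point of $\Sigma$ has regret at most $2$, and (5) fails with probability at most $\eta$. The expected loss of $f$ is thus at most

$$4\epsilon/5+2\eta^2+2\eta+\eta\le\epsilon.$$

The algorithm solves $L+N\le4\Lambda\kappa^{-2}$ instances. ■

To compare the two sides, let $n'=\lceil(C_0pq)^3(100n/\epsilon)^6\rceil$. The theorem shows that Algorithm 1 uses at most

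$$4(100n/\epsilon)^4\big(1+n'N^*(n',\epsilon/10)\big)$$

instances. This is the precise sense in which linear regression competes with every learner on every distribution. We do not claim that the best features for an arbitrary $\mu$ can be computed efficiently.

## 5. Results for Specific Problem Domains

We now consider four settings: weakly dependent parameters, independent binary parameters, varying constraints, and LP problems with few constraints.

### 5.1 Weakly Dependent Parameters

Let $P_t$ be the transition matrix of the continuous-time Gibbs sampler for $\mu$. Each parameter is resampled at rate one from its conditional distribution given the others. The quantity $\operatorname{tr}P_T-1$ is the average chi-square distance from equilibrium at time $T/2$. We count large eigenvalues through this trace, as in Arora et al. (2015).

**Corollary 9** *If $\operatorname{tr}P_T\le2$ and $\epsilon\le1/2$, then $N^*(n,\epsilon)\le(n/\epsilon)^{O(1+T/\epsilon)}$. For independent parameters, one may take $T=\ln(2pq)$.*

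**Proof** The kernel $P_\epsilon$ updates each parameter with probability at most $\epsilon$, so its displacement is at most $\epsilon$. It is self-adjoint on $L^2(\mu)$ and has positive eigenvalues. Let $U$ be spanned by the eigenfunctions whose eigenvalues exceed $\kappa$. Every $P_\epsilon y$ with $|y|\le1$ is within $\kappa$ of $U$, and $\kappa^{T/\epsilon}\dim U\le\operatorname{tr}P_T$. Hence $\mathrm{sd}(\epsilon,\kappa)\le2\kappa^{-T/\epsilon}$, and Theorem 8 applies.

For independent parameters, $\operatorname{tr}P_T\le(1+qe^{-T})^p$, which is less than $2$ at the stated time. ■

### 5.2 Independent Binary Parameters

In the simplest case, the exponent in Corollary 9 has the correct order.

**Theorem 10** *Let $\mu$ be uniform on $\{0,1\}^p$, with $p$ sufficiently large. If $n\ge p^5$ and $\ln n/\sqrt p\le\epsilon\le1/8$, then*

$$N^*(n,\epsilon)=\exp\big(\Theta(\log n\,\log p/\epsilon)\big),$$

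*with absolute implied constants.*

**Proof** The upper bound is Corollary 9, since $1/\epsilon\le n$.

For the lower bound, let $D$ be the largest even integer not exceeding $\ln n/(96\epsilon)$. Then $D=\Theta(\log n/\epsilon)$ and $D\le\sqrt p$. Define unit vectors

$$\alpha(\theta)=\beta(\theta)=p^{-D/2}(2\theta-\mathbf 1)^{\otimes D}.$$

Their inner products are $(1-2d(\theta,s))^D$. For independent uniform $\theta$ and $s$, the quantity $1-2d(\theta,s)$ is an average of $p$ independent signs. Bounding the operator norm by the Frobenius norm gives

$$\|E\,\alpha\alpha^T\|_{\rm op}^2\le E(1-2d(\theta,s))^{2D}\le\frac{(2D-1)!!}{p^D}\le(D/p)^D\le p^{-D/2}.$$

Thus (6) holds with $M=p^{D/4}$.

The function $g(t)=\max(0,1-2t)^D$ is convex and nonincreasing, and $g(1)=0$. Since $D$ is even, $\langle\alpha(\theta),\beta(s)\rangle\ge g(d(\theta,s))$. Take any subkernel of displacement at most $2\epsilon$, and regard its missing mass as lying at distance one. By Jensen's inequality, the left side of (7) is at least

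$$g(2\epsilon)=(1-4\epsilon)^D\ge e^{-8\epsilon D}\ge n^{-1/12}.$$

We have a $(p^{D/4},2\epsilon,n^{-1/12})$-witness. The condition $n\ge(C_0p\,n^{1/12})^3$ holds because $n\ge p^5$ and $p$ is large. Lemma 7 yields $N^*(n,\epsilon)>p^{D/4}/n$, as required. ■

The hard objectives here are affine in $\theta$. Adding a large common constant to the costs of the indicator variables changes no regret. It makes all the instances $\xi$-similar in the sense of Banerjee and Roy (2015), for any prescribed $\xi>0$.

The next result shows that the upper bound needs both fractional predictions and extrapolation.

**Proposition 11** *Let $\mu$ be uniform on $\{0,1\}^p$ and let $n\ge2p+3$. Suppose that a learner always outputs integer points, or always outputs convex combinations of its training solutions. To achieve expected loss at most $1/8$ on all similar families over 0/1 polytopes, it needs at least $e^{p/8}$ solved instances.*

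**Proof** Use the construction in Lemma 7, but replace the second part of each $x^s$ by three independent uniform bits. Let $S$ be the set of the $N$ training parameters, where we may assume $N\ge1$.

A convex combination of training solutions has loss at least $d(\theta,S)$. An integer prediction whose first part encodes $s\in S$ also has at least this loss. Any other integer prediction is feasible with conditional probability at most $1/8$. In all cases the expected loss is at least $E\,d(\theta,S)-1/8$.

For each fixed $s$, the variable $1/2-d(\theta,s)$ is centered and sub-Gaussian with variance proxy $1/(4p)$. The usual bound on the expected maximum gives $E\,d(\theta,S)\ge1/2-\sqrt{\ln N/(2p)}$. Loss at most $1/8$ therefore forces $\ln N\ge p/8$. ■

### 5.3 Varying Constraints and Unknown Distributions

Now let the coordinates of $\theta\in[0,1]^p$ be independent, with arbitrary unknown distributions. Consider

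$$\min\ c(\theta)^Tx\quad\text{s.t.}\quad A(\theta)x\le b(\theta),\quad x\in X.\tag{9}$$

The set $X$ is compact and convex, and contains the fixed constraints. The data are affine: $c(\theta)=c_0+\sum_l\theta_lc_l$, and likewise for $A$ and $b$. We assume that (9) is feasible almost surely, and fix a measurable optimal solution $x^*$. In place of (1), let $\Delta$ bound $|c(\theta)^Tx|$ on $[0,1]^p\times X$. Put

$$V=E\,c(\theta)^Tx^*(\theta),\qquad\Gamma=E\,(\bar c-c(\theta))^Tx^*(\theta),\qquad\bar c=E\,c(\theta).$$

Thus $\Gamma$ is the saving that the optimal solutions obtain from the fluctuations of the objective. Finally, put

$$\rho_{il}=\max_{x\in X}|(A_lx-b_l)_i|,\qquad\rho_i=\sum_l\rho_{il}.$$

Reusing the solution of another instance violates row $i$ by at most $\rho_i$.

**Lemma 12** *The scheme of Section 3.3 has size $(pQ)^D$ and precision $\nu^D$. Two conditionally independent draws of $\theta_l$ given its rank differ by at most $(2Q)^{-1/2}$ in expected absolute value.*

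**Proof** By exchangeability, each rank is uniform and independent of the sorted list of $Q$ values. The pairs $(\theta_l,v_l)$ are independent across $l$. The modified rank vector is also uniform, so the partner has distribution $\mu$.

Let $g(v)=E[y(\theta)\mid v]$, and write $g=\sum_Sg_S$ for its orthogonal decomposition on the uniform product space (O'Donnell, 2014, Chapter 8). The product indexed by $S$ in (4) is the kernel of the orthogonal projection $g\mapsto g_S$, which has rank $(Q-1)^{|S|}$. Resampling ranks multiplies $g_S$ by $\nu^{|S|}$. The difference in (3) is therefore $\sum_{|S|>D}\nu^{|S|}g_S$, whose norm is at most $\nu^D$. By orthogonality,

$$E\,H^2=\sum_{|S|\le D}\nu^{2|S|}(Q-1)^{|S|}\le(pQ)^D.$$

Given rank $r$, the two draws are distributed as the $r$-th order statistics of two independent lists. Let $B$ and $B'$ count the entries at most $t$ in these lists. The threshold $t$ separates the two order statistics for exactly $|B-B'|$ ranks. The counts are independent and identically distributed, with variance at most $Q/4$. Hence $E|B-B'|/Q\le(2Q)^{-1/2}$. Integrating over $t\in[0,1]$ proves the last claim. ■

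**Theorem 13** *Under the assumptions of this subsection, let $0<\delta\le\epsilon\le1/2$. Algorithm 1 learns a sum of axis-aligned trees for each variable, using*

$$(np/\delta)^{O(\log(n/\delta)/\epsilon)}$$

*instances, leaves and arithmetic operations, apart from solving the training instances. With probability at least $1-\delta$ over training and testing,*

$$f(\theta)\in X\quad\text{and}\quad A(\theta)f(\theta)\le b(\theta)+2\epsilon\rho.\tag{10}$$

*If every failure of (10) is assigned cost $\Delta$, the expected cost is at most $V+\epsilon\Gamma+\delta\Delta$.*

**Proof** Take $\eta=\delta/10$, $\kappa=(\eta/(4n))^2$, $Q=\lceil p^2/\eta^4\rceil$ and $D=\lceil\epsilon^{-1}\ln(1/\kappa)\rceil$. Lemma 12 gives precision $\kappa$ and bounds the number of instances. Each variable uses at most $(1+pQ)^D$ leaves, and each leaf value is an empirical average. This proves the resource bounds. Note also that $p(2Q)^{-1/2}\le\eta^2$.

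*Constraints.* At $\theta$, the solution $x^*(\theta')$ violates row $i$ by at most $\sum_l\rho_{il}|\theta_l-\theta'_l|$. Separating the cases in which rank $l$ is resampled or retained, Lemma 12 gives

$$E\big[|\theta_l-\theta'_l|\ \big|\ \theta,v\big]\le\epsilon+h_l,\qquad h_l\ge0,\quad E\,h_l\le(2Q)^{-1/2}.$$

Let $J$ be $\sum_lh_l$ plus the probability that $x^*(\theta')\notin Z$, conditional on $\theta$, $v$ and the first batch. Every point of $\Sigma$ violates row $i$ by at most $\rho_i$. Thus $F$ violates it by at most $(\epsilon+J)\rho_i$, simultaneously for all $i$.

Lemma 4 gives $EJ\le2\eta^2$, so $J\le\eta$ except with probability $2\eta$. If (5) also holds, then $f(\theta)\in X$, and its violation is at most $(\epsilon+2\eta)\rho\le2\epsilon\rho$. Hence (10) and (5) hold together except with probability $3\eta$.

*Objective.* The pairs $(\theta_l,\theta'_l)$ are independent across $l$. The distribution of $\theta'_l$ is the same whether or not its rank was resampled. Therefore

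$$E[\theta_l\mid\theta']=\nu(\theta'_l+e_l)+\epsilon E\theta_l,\qquad E|e_l|\le(2Q)^{-1/2},$$

where $e_l$ is a function of $\theta'_l$. Since $|c_l^Tx|\le2\Delta$ on $X$,

$$E\,c(\theta)^Tx^*(\theta')\le\nu V+\epsilon\,\bar c^TE\,x^*(\theta')+2\Delta\eta^2=V+\epsilon\Gamma+2\Delta\eta^2.$$

Trimming adds at most $2\Delta\eta^2$, so $E\,c(\theta)^TF\le V+\epsilon\Gamma+4\Delta\eta^2$. When (5) and (10) hold, the cost of $f$ exceeds that of $F$ by at most $2\eta\Delta$. Otherwise its assigned cost exceeds that of $F$ by at most $2\Delta$. The total additive term is at most $(4\eta^2+8\eta)\Delta\le\delta\Delta$. ■

If only the objective varies, (10) is exact feasibility. If a point $x_0\in X$ is known that satisfies $A(\theta)x_0\le b(\theta)-\rho$ for all instances, then $(1-2\epsilon)f+2\epsilon x_0$ is exactly feasible for (9) whenever (10) holds. When $\bar c=0$, we have $V=-\Gamma$, so the guarantee is a $1-\epsilon$ fraction of the optimal saving, up to $\delta\Delta$.

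### 5.4 LP Problems with Few Constraints

The polytopes of Theorem 10 have no short description. For tree models, quasi-polynomial size is necessary even when the feasible region is a simplex.

**Theorem 14** *For every sufficiently large $n$, there is an explicit maximization LP problem with at most $n$ variables and $O(n)$ fixed constraints, whose nonzero objective coefficients are independent uniform signs, with the following property. Suppose that each variable is predicted by a sum of trees that split on individual coefficients. If, with probability at least $1/2$, the prediction is feasible and attains at least half the optimal value, then the trees have $n^{\Omega(\log n)}$ leaves in total.*

**Proof** Let $k=\lfloor\frac12\log_2n\rfloor$, and let $B$ be the largest odd integer at most $\sqrt n$. With $s$ ranging over $\{-1,1\}^k$, the problem is

$$\max\sum_{i=1}^k\sum_{j=1}^B\omega_{ij}x_{ij}\quad\text{s.t.}\quad x_{ij}=\sum_ss_i\pi_s,\qquad\sum_s\pi_s=1,\qquad\pi\ge0.$$

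Write $\sum_j\omega_{ij}=a_i\sigma_i$, with $a_i>0$ and $\sigma_i=\pm1$. The optimal value is $\sum_ia_i$.

Put $D=\lfloor k/1000\rfloor$, and suppose that a successful model has $M\le B^{D/5}$ leaves. Each leaf contributes a constant times a conjunction of literals. Delete the leaves with more than $W=\lceil\log_2(Mn)\rceil=O(\log^2n)$ distinct literals. This changes the prediction with probability at most $1/n$.

We use a random restriction, in the spirit of Furst et al. (1984), that preserves the input distribution. Independently for each block $i$, draw $a_i$ from its distribution and choose a uniform set $R_i$ of $a_i$ positions. Give the other positions uniformly random signs with sum zero. Give all the positions in $R_i$ one common uniform sign $\sigma_i$. The block is exchangeable and its sum has the correct distribution, so it is uniform. The restriction fixes everything except $\sigma$.

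With probability $1-o(1)$, the restriction has the following three properties.

1. Every $a_i$ is at most $B^{2/3}$. This follows from Hoeffding's inequality.
2. We have $(\sum_ia_i)^2\ge\frac k2\sum_ia_i^2$. Indeed, $a_i/\sqrt B$ has mean tending to $\sqrt{2/\pi}>1/\sqrt2$, second moment one, and fourth moment at most three, so Chebyshev's inequality applies.
3. No remaining leaf meets $D$ of the sets $R_i$. Given sizes that satisfy the first property, this fails with probability at most $MW^DB^{-D/3}\le(WB^{-2/15})^D=o(1)$.

Hence some restriction has all three properties and leaves a set $\mathcal S$ of at least $2^k/4$ sign vectors on which the model succeeds. Each predicted coordinate $\pi_s(\sigma)$ is now a polynomial of degree less than $D$. The dimension $r$ of the span of $\{\pi(\sigma):\sigma\in\mathcal S\}$ thus satisfies

$$r\le(ek/D)^D\le(1000e)^{k/1000}\le e^{k/100}.\tag{11}$$

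Call $s$ *aligned* with $\sigma$ if $\sum_ia_i\sigma_is_i\ge\frac14\sum_ia_i$. For $\sigma\in\mathcal S$, the probability vector $\pi(\sigma)$ attains half the optimal value, so it gives mass at least $1/3$ to aligned vectors. By Hoeffding's inequality and the second property, each $s$ is aligned with at most $2^ke^{-k/64}$ sign vectors.

Choose $r$ of the vectors $\pi(\sigma)$, $\sigma\in\mathcal S$, that span a parallelepiped of maximum volume. By Cramer's rule, each of the others is a linear combination of them with coefficients in $[-1,1]$. Since the chosen vectors are probability vectors, $\sum_s\max_{\sigma\in\mathcal S}\pi_s(\sigma)\le r$. It follows that

$$\frac{2^k}{12}\le\sum_{\sigma\in\mathcal S}\ \sum_{s\text{ aligned with }\sigma}\pi_s(\sigma)\le r\,2^ke^{-k/64}.$$

This contradicts (11) for large $k$. Therefore $M>B^{D/5}=n^{\Omega(\log n)}$. ■

## 6. Conclusions

For a fixed unknown convex region and a Lipschitz objective with a known distribution on a grid, the similarity dimension governs how many solved instances are needed to predict feasible, nearly optimal solutions. Linear regression with trimming and shrinkage competes with every learner, up to the polynomial factors and parameter changes in Theorem 8. For uniform binary parameters at fixed accuracy, in the range of Theorem 10, the requirement is quasi-polynomial, whereas direct integer prediction is exponential. This gives a theoretical reason to learn fractional solutions even when the final decisions must be integral.

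Several questions remain. We do not know how to compute nearly optimal features for a general distribution, or how large the similarity dimension can be for discretized log-concave distributions. Theorem 14 treats constant accuracy only. Finally, our guarantees concern a fixed distribution of instances. The problems at the nodes of a branch-and-bound tree depend on earlier predictions, so bounding the size of that tree requires a further argument.
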